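\documentclass[pra,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\mc}[1]{\mathcal #1}
\newcommand{\one}{{\bf 1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ave}[1]{\langle #1 \rangle}

\begin{document}

\title{Integrability of irrelevant directions in renormalisation via statistical inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the inference approach to renormalisation, a noisy channel splits the perturbations of a state into relevant and irrelevant ones, and the latter are pictured as tangent to equivalence classes of states. We ask for which channels these classes exist beyond first order. We give a complete answer for finite classical channels with strictly positive entries, distinct output laws for distinct inputs, and no more outputs than inputs. Depolarising channels have classes at every threshold, labelled by explicit invariants. For every other such channel and every nontrivial threshold, irrelevant moves alone join almost any state to all nearby states. The obstruction is the branching of the relevance spectrum at complex states. We prove the same collapse for almost every quantum channel on a $d$-level system. For finitely many classical gaussian modes under nondegenerate gaussian noise, we show that no nonconstant relevant observable extends to a twice continuously differentiable invariant.
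\end{abstract}

\maketitle

An effective theory is useful because many microscopic states lead to the same predictions. B\'eny and Osborne~\cite{BO} made this the starting point for an account of the renormalisation group (RG). In their setting Alice holds a state $\rho$, which Bob observes through a channel $\mc E$. He ranks the perturbations of $\rho$ by the fraction of their distinguishability that survives the channel, keeps the first $n$, and calls the others irrelevant. States which differ by an irrelevant perturbation are identified, and an RG trajectory is a curve inside one equivalence class.

The ranking depends on the state at which it is computed. Once Bob has moved to an equivalent state he may recompute it, move again, and so on. Does this keep him on a surface of codimension $n$, or can he end up anywhere? In the first case there are $n$ renormalised parameters which no irrelevant change affects. In the second there are none.

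The closest earlier work is Sec.~III\,D of Ref.~\cite{BO13}. It defines nonperturbative classes as the submanifolds tangent to the irrelevant directions, notes that they need not exist, states the Frobenius condition, and then continues at first order. The first-order theory was developed further in Refs.~\cite{B1,B2}, and the related flow of the Fisher metric under coarse-graining is studied in Refs.~\cite{Machta,Raju}. At a fixed classical state, the relevances are the principal inertia components of information theory~\cite{Calmon}. Frames which diagonalise a Hessian also arise in the theory of conservation laws~\cite{JK}. We know of no work which determines the channels for which the classes exist.

The objective of this paper is to do so. Our main result concerns strictly positive finite classical channels with distinct columns and no more outputs than inputs. It shows that nothing lies between the two cases above, and that at nontrivial thresholds the first occurs only for depolarising noise. We then turn to the classical gaussian models of Ref.~\cite{BO} and to generic quantum channels. The longer proofs are in the appendices.

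\section{General framework}

Consider the full-rank states of a finite classical or quantum system. The \emph{features}, i.e., the differences of states and their multiples, form a real vector space $V$ of dimension $m$. Let $g_\rho$ be the Hessian of $\tr\,\rho\log\rho$, which is the Fisher metric classically and the Kubo--Mori metric in general. Bob's metric defines an operator $T_\rho$ on $V$ through
\begin{equation}
g_{\mc E(\rho)}(\mc E(X),\mc E(Y))=g_\rho(X,T_\rho Y).
\end{equation}
This is the operator $\mc R_\rho\mc E$ of Ref.~\cite{BO}. Its eigenvalues $\eta_1\ge\dots\ge\eta_m\ge0$ are the \emph{relevances}, its eigenvectors $X_j$ are the \emph{principal features}, and the covectors $A_j=g_\rho(X_j,\cdot)$ are the \emph{principal observables}.

Fix a threshold $n$. Wherever $\eta_n>\eta_{n+1}$, the irrelevant features form a smooth field of subspaces
\begin{equation}
\mc I_n(\rho)={\rm span}\{X_{n+1},\dots,X_m\}.
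\end{equation}
An \emph{irrelevant path} is a piecewise smooth path tangent to $\mc I_n$. An \emph{invariant} is a $C^1$ function whose differential vanishes on $\mc I_n$, or equivalently is a relevant observable at each state.

We say that the classes \emph{exist} if $\mc I_n$ is tangent to a foliation wherever $\eta_n>\eta_{n+1}$. We say that they \emph{collapse} if, outside the zero set of a nonzero analytic function of $\rho$, we have $\eta_n>\eta_{n+1}$ and the sections of $\mc I_n$ together with their iterated Lie brackets span $V$.

The name is justified by the Chow--Rashevskii theorem~\cite{Montgomery}: if this spanning condition holds on a connected open set, then any two points of the set are joined by a path in it tangent to $\mc I_n$. After a collapse, therefore, almost every state is joined by irrelevant paths to all nearby states, and every invariant on a connected open set is constant.

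Let $r=\dim\mc E(V)$ be the number of nonzero relevances. The classes exist trivially for $n=r$, where $\mc I_n=\ker\mc E$, and for $n=m-1$, where $\mc I_n$ is a field of lines. The \emph{nontrivial} thresholds are
\begin{equation}
1\le n\le\min(r-1,\,m-2).
\end{equation}

Classically, we write $p$ for a probability vector on $N=m+1$ inputs, and $K$ for the channel, an $M\times N$ matrix whose columns $K_x$ sum to one. Products and quotients of vectors are entrywise, $e_x$ are the unit vectors, and $\one=\sum_xe_x$. Then
\begin{equation}
\label{T}
T=\diag(p)\,G,\qquad G=K^{\sf T}\diag(q)^{-1}K,\qquad q=Kp .
\end{equation}
Since $Gp=\one$, this matrix fixes $p$ and preserves $V$. Also $r={\rm rank}\,K-1$ and $X_j=pA_j$.

\section{Depolarising noise}
\label{sec:dep}

We begin with an example in which the classes exist. Call a strictly positive square channel \emph{depolarising} if, after relabelling its outputs, it acts on states as
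\begin{equation}
q=\kappa p+w,\qquad \kappa\ne0,
\end{equation}
for a fixed positive vector $w$. For $\kappa>0$, Bob receives either Alice's symbol or an independent random one. Negative $\kappa$ is also allowed.

Put $b=\kappa^2p/q$. By Equ.~(\ref{T}), $TX-bX$ is a multiple of $p$ for every $X\in V$. Suppose that
\begin{equation}
\label{secular}
\sum_x\frac{p_x}{b_x-\eta}=0 .
\end{equation}
Then $X=p/(b-\eta)$ is a feature. Hence $TX-\eta X$ is both a feature and a multiple of $p$, so it vanishes. When the ratios $p_x/w_x$ are distinct, so are the $b_x$, and Equ.~(\ref{secular}) has a root between each two consecutive ones. This gives all $N-1$ relevances, with $A_j=1/(b-\eta_j)$. No relevance equals $\kappa$, because $b>0$ always and $b<\kappa$ when $\kappa>0$.

We claim that the functions
\begin{equation}
\label{Phi}
\Phi_j(p)=\sum_xw_x\log\bigl|\kappa^2p_x-\eta_jq_x\bigr|-\log\eta_j
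\end{equation}
satisfy $d\Phi_j=(\kappa-\eta_j)^2A_j$ on $V$. Let $F(p,\eta)$ be the right-hand side with $\eta$ as a free variable, and note that
\[
D:=\kappa^2p-\eta q=\kappa(\kappa-\eta)p-\eta w=(\kappa-\eta)q-\kappa w .
\]
Using the last two expressions to eliminate $w$, together with $q/D=1/(b-\eta)$, we find
\[
\eta\frac{\partial F}{\partial\eta}=-\kappa(\kappa-\eta)\sum_x\frac{p_x}{b_x-\eta},
\qquad
\frac{\partial F}{\partial p_x}=\frac{(\kappa-\eta)^2}{b_x-\eta}-(\kappa-\eta).
\]
The first derivative vanishes at $\eta=\eta_j$, and the constant in the second vanishes on $V$. This proves the claim. The device of taking critical values of a generating function is familiar from the Riemann invariants of reductions of the Benney equations~\cite{GT}.

Thus $\Phi_1,\dots,\Phi_m$ are local coordinates on a dense open set, and the classes at threshold $n$ are locally the level sets of the first $n$. By continuity, the Frobenius condition holds wherever $\eta_n>\eta_{n+1}$.

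\section{Classical channels}

Inputs with identical columns can never be told apart by Bob, and we assume that there are none.

\begin{theorem}
\label{main}
Let $K$ be an $M\times N$ stochastic matrix with strictly positive entries and pairwise distinct columns. The classes collapse at every nontrivial threshold in each of the following cases:
\begin{enumerate}
\item[(a)] $K$ has a nonzero kernel;
\item[(b)] $K$ is square and invertible, and is not depolarising;
\item[(c)] $K$ is injective, and no two of its rows become proportional when any two columns are deleted.
\end{enumerate}
In particular, for $M\le N$ and any nontrivial threshold, the classes exist if $K$ is depolarising and collapse otherwise.
\end{theorem}

The exceptional states lie in a real algebraic hypersurface, whose complement has finitely many components. Hence, up to a null set, irrelevant paths leave only finitely many classes.

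For instance, let Alice have $L\ge2$ Ising spins, each of which Bob misreads independently with probability $0<\epsilon<\frac12$. The rows of this channel take $L+1\ge3$ values, so it is not depolarising. Even if Bob discards only the two least relevant of the $2^L-1$ features, no nonconstant invariant remains.

Positivity cannot simply be dropped. Suppose that the channel reveals $x$ with probability $a_x$ and otherwise reports an erasure, with distinct $a_x\in[0,1)$. It is square if one $a_x$ vanishes. Here $G(pA)-aA$ is a multiple of $\one-a$ for every $A$. As in Sec.~\ref{sec:dep}, it follows that $A_j=(\one-a)/(\eta_j-a)$, where $\eta_j$ solves $p\cdot A_j=0$. Differentiating this equation gives $d\eta_j\propto A_j$, so the classes exist and are labelled by the relevances themselves.

To prove Theorem~\ref{main} we continue $T$ to complex $p$, where the relevances have branch points. If the complex flow of an irrelevant feature can encircle one of these, it carries a second irrelevant feature into a different principal feature. The next lemma turns this into a statement about brackets. The series on which it rests is standard in analytic control theory~\cite{AS}.

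\begin{lemma}
\label{exchange}
Let $Y$ be a holomorphic vector field whose flow $\phi_t(p)$ through $p$ is defined for $t$ in a disc about $0$. Suppose that a holomorphic vector field $X$, given near $p$, can be continued along $\phi_t(p)$ as $t$ runs through a loop based at $0$ in this disc, and that it returns as $X'$. Then $X'(p)$ lies in the span of the vectors $({\rm ad}_Y^kX)(p)$, $k\ge0$.
\end{lemma}

\begin{proof}
These vectors are the derivatives at $t=0$ of $\xi(t)=(d\phi_t)_p^{-1}X(\phi_t(p))$. A linear form which annihilates them annihilates $\xi$ near $0$, and hence all along the loop. At the end of the loop, $\xi=X'(p)$.
\end{proof}

Appendix~A shows that analytic continuation permutes the nonzero relevances in every possible way, so that one exchange of this kind yields all the others. Appendix~B finds an exchange along the kernel of $K$. Appendix~C looks for one near the faces on which two probabilities vanish, and shows that among square channels the search fails only for depolarising ones.

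\section{Classical gaussian states}

Consider finitely many modes in a nondegenerate gaussian state $\rho$, observed through an invertible linear map with nondegenerate gaussian noise. In normal coordinates, Alice has independent standard gaussians $x_k$ and Bob sees
\[
y_k=\sqrt{\theta_k}\,x_k+\sqrt{1-\theta_k}\,\xi_k,\qquad 0<\theta_k<1,
\]
with independent standard noise $\xi_k$. The principal observables are the normalised Hermite polynomials $A_\alpha$, labelled by multi-indices, with relevances $\eta_\alpha=\prod_k\theta_k^{\alpha_k}$~\cite{BO}.

Fix $\delta\in(0,1)$ different from every $\eta_\alpha$, and call relevant the part of the spectrum above $\delta$. We parametrise nearby states as $\rho\,(1+u)$, with $u$ in the Banach space of bounded functions of mean zero.

\begin{theorem}
\label{gauss}
Every $C^2$ invariant defined near $u=0$ has zero differential at $u=0$.
\end{theorem}

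Thus no nonconstant relevant observable is the linearisation of such an invariant. The obstruction is computed in Appendix~D. For relevant $\alpha\neq0$ and irrelevant $\beta$, the curvature of the irrelevant directions $\beta$ and $\alpha+\beta$, i.e., their bracket modulo irrelevant features, has along $\alpha$ the component
\begin{equation}
\label{curv}
\Omega_{\alpha\beta}=\frac{\eta_\beta(1-\eta_\alpha)}{\eta_\alpha-\eta_\beta}\prod_k\binom{\alpha_k+\beta_k}{\alpha_k}^{1/2}.
\end{equation}

Take the single mode of Ref.~\cite{BO}, of width $\tau$ and observed at resolution $\sigma$, so that $\theta=\tau^2/(\tau^2+\sigma^2)$. At threshold $n=2$, the Hermite directions of degrees four and six are irrelevant. They correspond to the coupling and the regulator of that example. Their bracket has the component $\Omega_{2,4}=\sqrt{15}\,\theta^2$ along the direction which changes the variance. It is of order $(\tau/\sigma)^4$ for large $\sigma$, but it never vanishes.

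\section{Quantum channels}

The Kubo--Mori metric is not algebraic in the state, but Lemma~\ref{exchange} needs only analyticity. In Appendix~E we apply it near a conical crossing of two relevances and obtain the following.

\begin{theorem}
\label{quantum}
Let $d\ge2$. Among the channels from a $d$-level system to itself with positive definite Choi matrix, there is a proper analytic subset outside which the classes collapse at every threshold $1\le n\le d^2-3$. In particular, they collapse for almost every channel.
\end{theorem}

\section{Concluding remarks}

These results leave the first-order theory of Ref.~\cite{BO} intact. Along an irrelevant path, the speed measured by Bob is at most $\sqrt{\eta_{n+1}}$ times the speed measured by Alice. When $\eta_{n+1}$ is small, a path must therefore be long in order to change anything that he can see. What fails, for the channels which collapse, is the passage from this estimate to exact classes. An RG which updates its notion of relevance as it moves produces renormalised parameters which depend on the route taken. Exact classes can be recovered by freezing the relevant observables at a reference state, which then becomes part of the definition of the theory.

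The classification is incomplete in three directions. For injective classical channels with more outputs than inputs, we have proved collapse under condition (c), and more generally whenever the second alternative of Lemma~\ref{rigid} fails. We have not classified channels with vanishing entries. Nor have we identified the exceptional quantum channels.

\section*{Appendix A: Monodromy of the relevances}

In Appendices A--C, $K$ is as in Theorem~\ref{main}, and $p$ may be complex with $\sum_xp_x=1$. By positivity, $T$ is holomorphic near the \emph{closed} simplex. The nonzero relevances are the roots of
\[
\chi_p(\eta)=\eta^{r-m}\det(\eta-T|_V),
\]
a monic polynomial of degree $r$ with coefficients rational in $p$. If $p$ is supported on a set $S$, the rows of $T$ outside $S$ vanish. Then $\chi_p$ is a power of $\eta$ times the polynomial of the channel restricted to the inputs $S$.

Suppose for now that $K$ is injective and $N\ge3$, so that $G$ is positive definite on the closed simplex. For a pair $R=\{u,v\}$ with complement $S$, let $F_{uv}$ be the closed face $p_u=p_v=0$. On it define the $2\times2$ matrix
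\begin{equation}
H=G_{RR}-G_{RS}G_{SS}^{-1}G_{SR}=\bigl[(G^{-1})_{RR}\bigr]^{-1}.
\end{equation}
Let $\Gamma$ be the graph on the inputs in which $uv$ is an edge if $H_{uv}$ is not identically zero on $F_{uv}$.

At the vertex $p=e_s$ we have $G_{xs}=1$ for all $x$. Taking the Schur complement of $G_{ss}$ shows that
\begin{equation}
L^s_{uv}=G_{uv}(e_s)-1=\sum_y\frac{K_{yu}K_{yv}}{K_{ys}}-1\qquad(u,v\ne s)
\end{equation}
is positive definite, and that its inverse is the corresponding block of $G(e_s)^{-1}$. For distinct $u,v,s$, therefore,
\begin{equation}
\label{pattern}
[(L^s)^{-1}]_{uv}=0\iff H_{uv}(e_s)=0 .
\end{equation}

\begin{lemma}
\label{connected}
The graph $\Gamma$ is connected.
\end{lemma}

\begin{proof}
Otherwise take $v$ in a smallest component, and distinct $u,s$ outside it. By Equ.~(\ref{pattern}), $(L^s)^{-1}$ is block diagonal with respect to that component, so $L^s_{uv}=0$. Likewise $L^u_{sv}=0$. But since $K_u\ne K_s$,
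\[
L^s_{uv}+L^u_{sv}=\sum_yK_{yv}\Bigl(\frac{K_{yu}}{K_{ys}}+\frac{K_{ys}}{K_{yu}}-2\Bigr)>0 .\qedhere
\]
\end{proof}

Let $p^0$ be in the relative interior of $F_{uv}$. There $\chi$ has a double root at zero and $N-3$ positive roots. Near $p^0$ the two small roots solve a monic quadratic with holomorphic coefficients, whose discriminant we call $\Delta$. Write
\begin{equation}
\label{blowup}
p=(1-\epsilon z_u-\epsilon z_v)\,\bar p+\epsilon(z_ue_u+z_ve_v),
\end{equation}
with $\bar p$ near $p^0$ in the complexified face. Taking the Schur complement of the $S$ block gives
\[
\epsilon^{-2}\det(\epsilon\mu-T)=\det(-T_{SS}(\bar p))\,\det\bigl(\mu-\diag(z)H(\bar p)\bigr)+\mc O(\epsilon).
\]
Hence $\epsilon^{-2}\Delta$ is holomorphic in $(\bar p,z,\epsilon)$. At $\epsilon=0$ it equals the discriminant of $\diag(z)H$, which is
\begin{equation}
\label{disc}
\Delta_0=H_{uu}H_{vv}z_uz_v\,\bigl(\zeta+\zeta^{-1}-2+4\gamma\bigr),
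\qquad
\zeta=\frac{H_{uu}z_u}{H_{vv}z_v},\quad
\gamma=\frac{H_{uv}^2}{H_{uu}H_{vv}} .
\end{equation}
For real $\bar p$ with $H_{uv}\ne0$ we have $0<\gamma<1$. The last factor then has simple zeros at $\zeta=e^{\pm i\vartheta}$, where $0<\vartheta<\pi$. These zeros persist for small $\epsilon$.

We now drop the assumption of injectivity.

\begin{lemma}
\label{monodromy}
The roots of $\chi_p$ are generically simple, and their monodromy group is the full symmetric group.
\end{lemma}

\begin{proof}
Restricting $p$ to $r+1$ inputs with independent columns reduces the claim to injective $K$. We use induction on $N$, the cases $N\le2$ being trivial.

By Lemma~\ref{connected} there is an edge $uv$. Choose $p^0$ as above with $H_{uv}\ne0$ and, by induction, with simple positive roots. In a small complex ball about $p^0$, all roots are simple where $\Delta\ne0$. A loop around a simple zero of $\Delta$ transposes the two small roots and fixes the others.

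The complement of $\{\Delta=0\}$ in the ball is connected, so we may base this loop at a real point with $p_v=0<p_u$. There one small root is zero and the other is positive. Loops in the hyperplane $p_v=0$ fix the zero root and, by induction, permute the remaining roots arbitrarily. Such loops can be deformed to avoid the hypersurface on which a second root vanishes. Together with the transposition they generate the symmetric group.
\end{proof}

Let $U$ be the Zariski open set on which all $q_y\ne0$ and $\chi_p$ has simple nonzero roots. Let $\tilde U$ be its finite cover by orderings of the roots. By Lemma~\ref{monodromy}, $\tilde U$ is a connected smooth variety, hence irreducible. The spectral projectors $P_1,\dots,P_r$ of $T|_V$ are regular functions on it.

For $I\subset\{1,\dots,r\}$, consider the constant vector fields in $\ker K$ and the fields $P_jW$, with $j\in I$ and constant $W\in V$. Let $\mc L_I$ be the pointwise span of these fields and their iterated brackets. We use the same letter $V$ for the complexified space of features.

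\begin{lemma}
\label{spread}
Suppose that, for some $I$ and some $a\notin I$, $\ran P_a\subset\mc L_I$ on a Zariski dense subset of $\tilde U$. Then, for $p$ outside a proper algebraic subset, $\mc L_{I'}=V$ for every ordering of the roots and every $I'$ with $|I'|=|I|$.
\end{lemma}

\begin{proof}
On the Zariski open set where $\dim\mc L_I$ is maximal, the inclusion is an algebraic condition. It therefore holds throughout that set. Relabelling the roots is an automorphism of $\tilde U$, so $\ran P_{a'}\subset\mc L_{I'}$ on a nonempty Zariski open set for every $I'$ of the same size and every $a'\notin I'$. Intersect these finitely many sets, and use $V=\ker K\oplus\bigoplus_j\ran P_j$. The complement of the intersection projects into a proper algebraic subset of $U$.
\end{proof}

A proper algebraic subset cannot contain the real simplex. At real states all our fields are real, so spanning over $\mathbb C$ implies spanning over $\mathbb R$.

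\section*{Appendix B: Channels with a kernel}

We prove Theorem~\ref{main}(a). A nontrivial threshold requires $r\ge2$, and $\mc I_n$ then contains $\ker K$ and $X_r$. It suffices to verify the hypothesis of Lemma~\ref{spread} with $|I|=1$.

Take a real state $p\in U$ and a real $Z\in\ker K$. The output $q$ is constant along the flow $p+tZ$. So the nonzero spectrum of $T(p+tZ)$ is that of $J_p+tJ_Z$, where
\[
J_X=\diag(q)^{-1/2}K\diag(X)K^{\sf T}\diag(q)^{-1/2}.
\]

Suppose that no loop in the $t$ plane permutes the roots of $\chi_{p+tZ}$. The roots are then entire functions of $t$ of at most linear growth. Hence all eigenvalues of $J_p+tJ_Z$ have the form $\lambda_k+t\mu_k$, with $\lambda_k,\mu_k$ real. By a theorem of Motzkin and Taussky~\cite{MT}, two hermitian matrices with this property commute. Indeed, expanding $\tr(J_p+tJ_Z)^2$ gives
\[
\tr\,(J_p+iJ_Z)(J_p+iJ_Z)^\dagger=\sum_k|\lambda_k+i\mu_k|^2,
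\]
so $J_p+iJ_Z$ is normal. In terms of the rows $k^y$ of $K$, the commutation reads
\begin{equation}
\label{commute}
\sum_y\frac{K(k^yZ)\wedge K(k^yp)}{k^y\cdot p}=0 .
\end{equation}

We claim that this cannot hold identically in $p$ for every $Z\in\ker K$. If it did, it would hold on all of $\mathbb C^N$ by homogeneity. Take the residue on the hyperplane $k\cdot p=0$ of a row $k$. Proportional rows contribute with the same sign, so $K(kZ)\wedge K(kp)=0$ there. As $p$ runs over this hyperplane, $kp$ runs over $V$, and $\dim K(V)=r\ge2$. It follows that $K(kZ)=0$.

Thus $\ker K$ would be stable under multiplication by any polynomial in the rows. Because the columns are distinct, each $e_x$ is such a polynomial. Then $Z_xK_x=0$ for all $x$, contradicting $\ker K\ne0$.

For some $Z$, therefore, Equ.~(\ref{commute}) fails on a nonempty open set of real states in $U$. At each of them, some loop carries one root to another. By Lemma~\ref{exchange} with $Y=Z$, there is an ordering of the roots for which $\ran P_2\subset\mc L_{\{1\}}$. These points of $\tilde U$ have Zariski dense image in $U$, so they are Zariski dense in $\tilde U$. Lemma~\ref{spread} completes the proof.

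\section*{Appendix C: Injective channels}

Here $r=m$. A nontrivial threshold requires $N\ge4$, and $\mc I_n$ then contains $X_{m-1}$ and $X_m$.

\begin{lemma}
\label{rigid}
Let $K$ be injective and $N\ge4$. Either the classes collapse at every nontrivial threshold, or the following holds for every edge $uv$ of $\Gamma$: $H_{uv}$ vanishes nowhere on $F_{uv}$, and the vectors $G(p)(e_u-e_v)$, $p\in F_{uv}$, are multiples of one fixed vector supported on $\{u,v\}$.
\end{lemma}

\begin{proof}
Fix an edge. Choose $p^0$ in the relative interior of $F_{uv}$, with $H_{uv}\ne0$ and with simple positive roots $\eta_1,\dots,\eta_{N-3}$. Their eigenvectors $X_i$ can be chosen holomorphic near $p^0$ and real at real points. On the face they span its tangent space.

We have $X_i=pA_i$, where $A_i=GX_i/\eta_i$ is holomorphic. In the coordinates of Equ.~(\ref{blowup}), $X_i$ therefore extends holomorphically to $\epsilon=0$, where it becomes
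\[
X_i(\bar p)+A_i(u)\,z_u\partial_{z_u}+A_i(v)\,z_v\partial_{z_v}.
\]
Apply this field to the last factor of Equ.~(\ref{disc}), at real $\bar p$ and $\zeta=e^{i\vartheta}$. The result has real part $4X_i\gamma$ and imaginary part $2\beta_i\sin\vartheta$, where
\[
\beta_i=X_i\log(H_{uu}/H_{vv})+A_i(u)-A_i(v).
\]

Suppose that this result is nonzero for some $i$ and $\bar p$. By the implicit function theorem, for small $\epsilon\neq0$ there is a point at which $\Delta=0$ and $X_i\Delta\ne0$. On every nearby complex trajectory of $X_i$, $\Delta$ has a simple zero, and a loop around it exchanges the two small roots $\eta_j$ and $\eta_a$. Lemma~\ref{exchange} gives $\ran P_a\subset\mc L_{\{i,j\}}$ on a nonempty open subset of $\tilde U$. By Lemma~\ref{spread}, the classes collapse.

Otherwise $X_i\gamma=\beta_i=0$ for all $i$ on an open subset of the face. Being rational, $\gamma$ is then a positive constant on the whole face. We show that $H_{uu}/H_{vv}$ is constant too.

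Extend $G$ and $H$ homogeneously, and evaluate them at $p+tp'$ for two real points $p,p'$ of $F_{uv}$. For ${\rm Im}\,t>0$ every $1/q_y$ has negative imaginary part, so ${\rm Im}\,G$ is negative definite. The same is true of $H$, because $\xi^\dagger H\xi=\tilde\xi^\dagger G\tilde\xi$ when $\tilde\xi_R=\xi$ and $\tilde\xi_S=-G_{SS}^{-1}G_{SR}\xi$. Thus $H_{uu}$ and $H_{vv}$ lie in the same open half-plane, and their ratio is not $-1$. The same holds for ${\rm Im}\,t<0$. For real $t$ the ratio equals $\gamma^{-1}(H_{uv}/H_{vv})^2$, which is nonnegative or infinite, and at $t=\infty$ it is positive. A rational function which omits a value on the Riemann sphere is constant. Hence the ratio is the same at $p$ and $p'$.

It follows that $H$ is a positive function times a constant matrix, so $H_{uv}$ has no zeros. The equations $\beta_i=0$ now say that $(GX)_u=(GX)_v$ for all $X$ tangent to the face. This also holds for $X=p$, since $Gp=\one$. Thus $G_{SR}(e_u-e_v)=0$ on an open subset of the face, and hence on all of it. Consequently $G(e_u-e_v)$ is supported on $\{u,v\}$, where it equals $H(e_u-e_v)$.
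\end{proof}

For the rest of this appendix, assume the second alternative of Lemma~\ref{rigid}. For an edge $uv$ and $s\ne u,v$ it gives
\[
\sum_y\frac{(K_{yu}-K_{yv})K_{ys}}{k^y\cdot p}=0\qquad\text{for all $p$ with }p_u=p_v=0 .
\]
Under hypothesis (c), the denominators are pairwise nonproportional linear forms. Each numerator must then vanish, so $K_u=K_v$, which is excluded. This proves Theorem~\ref{main}(c).

For part (b), let $K$ be square, and let $f_u$ denote the rows of $K^{-1}$. We must show that $K$ is depolarising.

\emph{The metric at a vertex.} Call $s$ \emph{removable} if $\Gamma-s$ is connected. Such inputs exist by Lemma~\ref{connected}. Fix one. For each edge $uv$ of $\Gamma-s$, Lemma~\ref{rigid} at $p=e_s$ shows that the off-diagonal part of $L^s$ is invariant under the transposition $(uv)$. These transpositions generate all permutations of the inputs other than $s$, so
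\[
L^s=\diag(D^s)+c_s\one\one^{\sf T}
\]
for some vector $D^s$ and number $c_s$. Hence $G(e_s)(e_u-e_v)=D^s_ue_u-D^s_ve_v$ for all $u,v\ne s$. Multiplying by $(K^{\sf T})^{-1}$ gives
\begin{equation}
\label{key}
K_u-K_v=K_s\,(D^s_uf_u-D^s_vf_v).
\end{equation}
If $uv$ is an edge, Lemma~\ref{rigid} shows that the ratio $D^s_u:D^s_v$ is the same for all removable $s\ne u,v$.

By Equ.~(\ref{pattern}) and Lemma~\ref{rigid}, the nonzero off-diagonal entries of $(L^s)^{-1}$ are exactly the edges of $\Gamma-s$. In particular $c_s\ne0$. If no entry of $D^s$ vanishes, the Sherman--Morrison formula shows that $\Gamma-s$ is complete. If $D^s_v=0$, then $L^s(e_u-e_v)=D^s_ue_u$ for $u\ne v,s$. In that case $D^s_u\ne0$, and $\Gamma-s$ is a star with centre $v$.

\emph{Stars do not occur.} Suppose that $D^s_v=0$. The star $\Gamma-s$ has at least two leaves, so we can choose a leaf $l$ such that $s$ has a neighbour other than $l$. Then $l$ is removable. The constancy of the ratio on the edge from $v$ to another leaf gives $D^l_v=0$, so $\Gamma-l$ is also a star with centre $v$. Hence $v$ is adjacent to every other input, and every $t\ne v$ is removable. Using an edge $uv$ which avoids $s$ and $t$, we get $D^t_v=0$ for all $t\neq v$. So $\Gamma$ itself is a star with centre $v$.

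For distinct leaves $u,t$, Equ.~(\ref{key}) now reads $K_u-K_v=D^t_uK_tf_u$. Fix $u$. Every row $k^y$ with $f_u(y)\ne0$ is proportional to $(1/D^t_u)_t$ outside $\{u,v\}$. These rows are independent and lie in a space of dimension three, so the support of $f_u$ has at most three elements.

Since $ut$ is not an edge, $\sum_yf_u(y)f_t(y)K_{yx}=[G(e_x)^{-1}]_{ut}=0$ for all $x\ne u,t$. This means that $f_uf_t=\alpha f_u+\beta f_t$ for some numbers $\alpha,\beta$. If neither support contains the other, then $\alpha=\beta=0$. Any two of the supports are therefore nested or disjoint.

Let $Y_1,\dots,Y_c$ be the maximal supports. Each $f_u$ with $u\neq v$ is orthogonal to the positive vector $K_v$, so these functions span a space of dimension at most $\sum_i(|Y_i|-1)$. This is at most $2$ if $c=1$, and at most $N-2$ if $c\ge2$. Both bounds contradict the independence of the $N-1$ functions.

\emph{The complete graph.} We now know that $\Gamma-s$ is complete for every removable $s$. Take one such $s$ and a neighbour $t$. Every input other than $s$ and $t$ is removable, and there are at least two of these, so $\Gamma$ is complete. Thus all inputs are removable and all $D^s_u$ are nonzero.

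The ratios $D^s_u/D^s_v$ do not depend on $s$. Their product around a triangle is one, as we see by taking $s$ outside the triangle. Hence $D^s_u=\lambda_sd_u$ for some nonzero numbers $\lambda_s,d_u$. Evaluating Equ.~(\ref{key}) at a single output shows that every row $k$ has the property
\begin{equation}
\label{rowrule}
k_u\ne k_v\quad\Longrightarrow\quad\lambda k\text{ is constant outside }\{u,v\}.
\end{equation}

Say that a row is \emph{attached to $x$} if it is constant outside $x$ but not constant. If $\lambda k$ is not constant, some entry $x$ of it differs from two others, $t$ and $t'$. By Equ.~(\ref{rowrule}), $k$ is then constant outside $\{x,t\}$ and outside $\{x,t'\}$, hence outside $x$. Every row is therefore constant, proportional to $1/\lambda$, or attached to an input.

The first two kinds account for at most two of the $N\ge4$ independent rows, so some row is attached to an input $x$. Applying Equ.~(\ref{rowrule}) to this row and all pairs $\{x,v\}$ shows that $\lambda$ is constant outside $x$. If no row were attached to another input, all rows would lie in ${\rm span}\{\one,e_x\}$, which is impossible. So $\lambda$ is constant outside each of two inputs, and hence constant.

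Every row thus has the form $k^y=w_y\one+\alpha_ye_{x(y)}$. Since the columns sum to one, the sum $\kappa$ of the $\alpha_y$ over the rows attached to $x$ does not depend on $x$. If $\kappa=0$, an input with one attached row has at least two, and the rank is at most $N/2+1<N$. So $\kappa\ne0$. Each input then has at least one attached row, hence exactly one, and $K$ is depolarising.

This proves part (b). If $M\le N$, then $K$ either has a kernel or is square and invertible. With Sec.~\ref{sec:dep}, this completes the proof of Theorem~\ref{main}.

\section*{Appendix D: Classical gaussian states}

Let $\ave{\cdot}$ denote expectation in the joint gaussian law of $(x,y)$, and let $\hat f$ be the conditional expectation of $f(x)$ given $y$. Then $\hat A_\alpha=\sqrt{\eta_\alpha}A_\alpha(y)$. The principal observables at $\rho\,(1+u)$ are the eigenfunctions of
\[
\mc T_uf=\mc E^\dagger\Bigl(\frac{\hat f+\widehat{uf}}{1+\hat u}\Bigr).
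\]
This is a bounded operator on $L^2(\rho)$, analytic in $u$ for $\|u\|_\infty<1$. For small $u$, its spectral projector $\Pi_u$ onto the eigenvalues above $\delta$ is analytic and has finite rank. Modulo constants, a basis of relevant observables is given by the one-forms
\[
\omega_\alpha(v)=\ave{v\,\Pi_uA_\alpha},\qquad\alpha\ne0,\quad\eta_\alpha>\delta .
\]

Let $u,v$ be bounded and annihilated by $\Pi_0$. Let $B_\alpha(u,v)$ be the derivative of $\omega_\alpha(v)$ at the gaussian state in the direction $u$. Differentiating $[\mc T,\Pi]=0$ gives
\[
(\eta_\alpha-\mc T_0)(1-\Pi_0)\dot\Pi A_\alpha=(1-\Pi_0)\,\mc E^\dagger\bigl(\widehat{uA_\alpha}-\hat u\hat A_\alpha\bigr).
\]
With $v'=(\eta_\alpha-\mc T_0)^{-1}v$, the inverse being taken on $\ker\Pi_0$, we obtain
\[
B_\alpha(u,v)=\ave{(\mc T_0v')\,uA_\alpha}-\ave{\widehat{v'}\,\hat u\hat A_\alpha}.
\]
This is bounded by a constant times $\|u\|_4\|v\|_2$. The space $L^4\cap\ker\Pi_0$ is closed and of finite codimension in $L^4$, so its bounded elements are dense in it. Hence $B_\alpha$ extends continuously to this space. For irrelevant Hermite polynomials,
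\begin{equation}
\label{B}
B_\alpha(A_\beta,A_\gamma)=\frac{\eta_\gamma-\sqrt{\eta_\alpha\eta_\beta\eta_\gamma}}{\eta_\alpha-\eta_\gamma}\,\ave{A_\alpha A_\beta A_\gamma}.
\end{equation}

A $C^2$ invariant has $d\Phi=\sum_\alpha c_\alpha\omega_\alpha$ with $C^1$ coefficients. The symmetry of its second derivative gives
\begin{equation}
\label{sym}
\sum_\alpha c_\alpha(0)\,\bigl[B_\alpha(u,v)-B_\alpha(v,u)\bigr]=0
\end{equation}
for bounded $u,v\in\ker\Pi_0$, and by continuity for all $u,v\in L^4\cap\ker\Pi_0$.

Suppose that some $c_\alpha(0)\ne0$, and choose such an $\alpha$ of largest total degree. Take any irrelevant $\beta$, and set $u=A_{\alpha+\beta}$ and $v=A_\beta$. By orthogonality in each variable, $\ave{A_{\alpha'}A_\beta A_{\alpha+\beta}}$ vanishes unless $\alpha'\ge\alpha$ entrywise. Only the term $\alpha$ therefore survives in Equ.~(\ref{sym}).

Comparing leading coefficients gives $\ave{A_\alpha A_\beta A_{\alpha+\beta}}=\prod_k\binom{\alpha_k+\beta_k}{\alpha_k}^{1/2}$. Since $\eta_{\alpha+\beta}=\eta_\alpha\eta_\beta$, Equ.~(\ref{B}) yields $B_\alpha(v,u)=0$ and $B_\alpha(u,v)=\Omega_{\alpha\beta}>0$. This contradicts Equ.~(\ref{sym}) and proves Theorem~\ref{gauss}.

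\section*{Appendix E: Quantum channels}

We first replace Bob's metric by a constant positive definite form $h$ on $V$, so that $T=g_\rho^{-1}h$. Let $\mc N$ be the set of pairs $(\rho,h)$ for which $T$ has simple spectrum. Through $g_\rho^{-1/2}hg_\rho^{-1/2}$, it is the product of the state space with the set of positive matrices with simple spectrum. It is therefore connected.

Order the eigenvalues decreasingly, so that the spectral projectors $P_j$ are analytic on $\mc N$. Let $\mc L_{ij}$ be spanned by the fields $P_iW$ and $P_jW$, $W\in V$, and their iterated brackets at fixed $h$. We claim that $\mc L_{ij}=\mc L_{i,j+1}$ on a dense open subset of $\mc N$ whenever $i\ne j,j+1$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices on the first two levels, and let $\one$ now denote the identity matrix. On the states $(\one+\vec s\cdot\vec\sigma)/d$ we have $\tr\,\rho\log\rho=f(|\vec s\,|)$, with $f'(s)=\frac2d\,{\rm artanh}\,s$. At $\rho_0=(\one+s\sigma_3)/d$, with $0<s<1$, let $\Sigma_k$ be $\sigma_k$ normalised in the metric $g$. Let $C$ be the third derivative of $\tr\,\rho\log\rho$. Up to permutations, its only nonzero components in this orthonormal triple are
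\[
a=C_{333}=\frac{(\log f'')'}{\sqrt{f''}},\qquad
b=C_{311}=C_{322}=\frac{(\log(f'/s))'}{\sqrt{f''}}>0 .
\]
Since $a/b\to\infty$ as $s\to1$, we may fix $s$ with $a\ne3b$. Set
\[
Y=\frac{\Sigma_3-\Sigma_1}{\sqrt2},\qquad E_1=\frac{\Sigma_3+\Sigma_1}{\sqrt2},\qquad E_2=\Sigma_2 .
\]

Choose $h$ so that, at $\rho_0$, $Y$ is the $i$th eigenvector, $E_1$ and $E_2$ share an eigenvalue $\eta$ in positions $j$ and $j+1$, and all other eigenvalues are simple. Extend $E_1,E_2$ to an analytic $g$-orthonormal frame of the two-dimensional spectral subspace for nearby $(\rho,h)$. The squared gap between its eigenvalues is $x^2+y^2$, where
\[
x=h(E_1,E_1)-h(E_2,E_2),\qquad y=2h(E_1,E_2).
\]
Differentiating $g(E_k,E_l)=\delta_{kl}$ shows that the derivative of $h(E_k,E_l)$ with respect to $\rho$ is $-\eta\,C(\cdot,E_k,E_l)$ at $\rho_0$. Hence
\[
dx(Y)=-\frac{\eta\,(a-3b)}{2\sqrt2}\ne0,\qquad dy(Y)=0,\qquad dy(E_2)=-\sqrt2\,\eta b\ne0 .
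\]

For real $(\rho,h)$ nearby, follow the complex trajectory of the $i$th eigenvector field. Each factor $x\pm\sqrt{-1}\,y$ has exactly one zero in a fixed small disc of times, and this zero is simple. The two zeros are complex conjugates. They coincide only if the real trajectory meets $\{x=y=0\}$, which has codimension two. So they are distinct on a nonempty open subset of $\mc N$, and there a loop around one of them exchanges the two eigenvalues.

By Lemma~\ref{exchange}, $\ran P_{j+1}\subset\mc L_{ij}$ and $\ran P_j\subset\mc L_{i,j+1}$ on this open set. By analyticity, the same holds on the dense open set where both spaces have maximal dimension. There both are closed under brackets, and the claim follows.

Any two pairs of indices are connected by such steps. Generically, then, all the $\mc L_{ij}$ coincide, so they contain every eigenvector and equal $V$. Fix a point $(\rho_1,h)$ at which this holds, and a length $\ell$ of brackets which suffices there for all pairs.

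We now return to channels. Choose $\Lambda:V\to V$ with $d\,\tr[(\Lambda X)^2]=h(X,X)$, and let
\[
\mc E_\epsilon(\rho)=\one/d+\epsilon\,\Lambda(\rho-\one/d).
\]
For small $\epsilon$ this is a channel with positive definite Choi matrix. As $\epsilon\to0$, its operator $\epsilon^{-2}T$ converges to $g^{-1}h$ near $\rho_1$, with all derivatives. So for some $\epsilon>0$ the spectrum at $\rho_1$ is simple, and every pair of principal directions spans $V$ by brackets of length at most $\ell$.

For a general channel and state with simple spectrum, form the matrix of these fields and brackets for the pair $(i,j)$, with $W$ in a fixed basis. Let $\Psi_{ij}$ be the sum of the squares of its $m\times m$ minors. Since
\[
P_j=\prod_{k\ne j}\frac{T-\eta_k}{\eta_j-\eta_k},\qquad d\eta_j=\tr(P_j\,dT),
\]
each $\Psi_{ij}$ is a polynomial in $T$, its derivatives, the eigenvalues and their inverse differences. The product $\prod_{i\ne j}\Psi_{ij}$ is symmetric in the eigenvalues. Multiplying it by a high enough power of the discriminant gives a polynomial $\Psi$ in $T$ and its derivatives, which vanishes where the spectrum is degenerate.

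This $\Psi$ is analytic in $(\mc E,\rho)$ on the convex set of channels with positive definite Choi matrix and states of full rank. We have shown that $\Psi(\cdot,\rho_1)$ is not identically zero. For every channel outside its zero set, $\Psi(\mc E,\cdot)$ is a nonzero analytic function of the state. Wherever this function does not vanish, the spectrum is simple and $X_{m-1},X_m$ generate $V$. This proves Theorem~\ref{quantum}.

\end{document}
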